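# A SHORT PROOF OF THE ERROR BOUND FOR MULTI-MODE DEEP TENSOR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan (2022) bounded the recovery error of tensor completion by a Tucker model whose factors are generated by neural networks. The proof constructs a net of the model class, estimates its size, and takes a union bound over Serfling's inequality. This paper gives a one-page, self-contained proof with no net, covering number, or union bound. The parameters that generalize badly occupy so little volume that every copy of the parameter set, shrunk by a fixed ratio, contains a good parameter. The argument yields Fan's bound with the constant 5, for every order and depth, and improves its exponent from $1/4$ to $1/2$. Two conditions are tacit in the original statement. We make them explicit and show that neither can be dropped.

## 1 INTRODUCTION

Tensor completion estimates a tensor from a random subset of its entries. Multi-mode deep tensor factorization (Fan, 2022) does so by fitting a core tensor together with one neural network per mode. Its main guarantee, Theorem 3 of that paper, controls the error on all entries by the training error, the noise, and the number of parameters per observation. We give a simpler proof of this theorem.

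**Notation** Tensors have size $n_1\times\cdots\times n_k$, and their $N=\prod_j n_j$ entries are indexed by a single letter $i$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\times_j$ for the mode-$j$ product. The observed set $\Omega$ has $M=|\Omega|\ge1$ elements, and $\mathcal P_\Omega$ sets all other entries to zero. The two root mean squares are
$$\|\mathcal A\|_N=\frac{\|\mathcal A\|_F}{\sqrt N},\qquad \|\mathcal A\|_\Omega=\frac{\|\mathcal P_\Omega(\mathcal A)\|_F}{\sqrt M}.$$
Both are seminorms bounded by $\|\mathcal A\|_F/\sqrt M$.

**Covering arguments** Wang & Xu (2012) obtained a fourth-root bound for low-rank matrix completion from a net and a concentration inequality for sampling without replacement (Hoeffding, 1963; Serfling, 1974). Fan (2022) follows the same scheme for deep factorizations. For independent samples, Long & Sedghi (2020) gave a streamlined treatment of networks. They change one layer at a time to bound a Lipschitz constant, and then apply covering theorems from empirical process theory, including relative-error bounds with a faster rate. We borrow their first step. Ledent & Alves (2024) analyzed other deep matrix completion models through Schatten quasi-norms.

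**Volume arguments** Measuring the set of bad hypotheses, instead of counting them, goes back to early PAC-Bayesian work (Shawe-Taylor & Williamson, 1997; McAllester, 1999). Such arguments often concern a randomly drawn predictor, as in Madhow & Wang (2026). To reach every predictor, we shrink the parameter set toward the point of interest. This device comes from the analysis of universal portfolios by Blum & Kalai (1999); see also Hazan et al. (2007). Our tail estimate is a without-replacement form of a binomial inequality of Okamoto (1959).

**Contributions of this paper** The devices above are known. The contribution is to combine them into a proof of Fan's theorem in which the covering construction disappears. No external concentration or entropy theorem is used. The same proof gives an absolute constant, a better exponent, and a version for every Lipschitz activation.

## 2 ERROR BOUNDS FOR MULTI-MODE DEEP TENSOR FACTORIZATION

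We need only the following assumption on the data.

**Assumption 1.** *The tensor $\mathcal Y=\mathcal X+\mathcal E$ is fixed, and $\Omega$ is a uniformly random set of $M$ of its entries.*

Random data independent of $\Omega$, as in Assumption 3 of Fan (2022), are covered by conditioning.

Let $g$ be an $\eta$-Lipschitz activation applied entrywise. The model is
$$F(\Theta)=\mathcal C\times_1U_1\cdots\times_kU_k,\qquad U_j^\top=g\big(W^{(j)}_{L_j}\cdots g(W_1^{(j)}Z^{(j)})\cdots\big).\tag{1}$$
The parameter $\Theta$ consists of the *blocks* $\mathcal C\in\mathbb R^{m_1\times\cdots\times m_k}$, $Z^{(j)}\in\mathbb R^{d_j\times n_j}$, and $W_l^{(j)}\in\mathbb R^{h_l^{(j)}\times h_{l-1}^{(j)}}$. With $h^{(j)}_{-1}=n_j$, $h_0^{(j)}=d_j$, and $h^{(j)}_{L_j}=m_j$, its dimension is
$$p=\prod_{j=1}^k m_j+\sum_{j=1}^k\sum_{l=0}^{L_j}h_l^{(j)}h_{l-1}^{(j)}.$$
Fix $\xi>0$ and positive radii, and let $K\subset\mathbb R^p$ be the convex set
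$$\|\mathcal C\|_F\le\beta_C,\qquad\|Z^{(j)}\|_F\le\beta_0^{(j)},\qquad\|W_l^{(j)}\|_F\le\beta_l^{(j)}.$$
Call $\hat{\mathcal X}$ *admissible* if $\hat{\mathcal X}\in F(K)$ and $\max(\|\mathcal Y\|_\infty,\|\hat{\mathcal X}\|_\infty)\le\xi$. Fan's estimator minimizes
$$\tfrac12\|\mathcal P_\Omega(\mathcal Y-F(\Theta))\|_F^2+R(\Theta)\tag{2}$$
for a regularizer $R$, and is assumed to be admissible. Our bounds hold for all admissible tensors at once.

Define the scale of the model by
$$s=\beta_C\prod_{j=1}^k\rho^{(j)}_{L_j},\qquad \rho_0^{(j)}=\beta_0^{(j)},\qquad \rho_l^{(j)}=\eta\beta_l^{(j)}\rho_{l-1}^{(j)}+|g(0)|\sqrt{h_l^{(j)}n_j}.\tag{3}$$
When $g(0)=0$, this is exactly the product in Fan's theorem:
$$s=\eta^{\sum_jL_j}\beta_C\prod_{j=1}^k\prod_{l=0}^{L_j}\beta_l^{(j)}.\tag{4}$$

**Theorem 1.** *Let $\kappa=\max(1,s/\xi)$ and $0<\delta\le1/e$. With probability at least $1-\delta$, every admissible $\hat{\mathcal X}$ satisfies*
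$$\|\mathcal Y-\hat{\mathcal X}\|_N\le\|\mathcal Y-\hat{\mathcal X}\|_\Omega+6\xi\left(\frac{2p\log\kappa+\log(1/\delta)}{|\Omega|}\right)^{1/2}.$$

Fan's theorem follows by weakening the exponent.

**Theorem 2** (Fan, 2022, Theorem 3, with $c=5$). *Suppose $g(0)=0$ and $(s/\xi)^p\ge N$. With probability at least $1-2N^{-1}$, every admissible $\hat{\mathcal X}$ satisfies*
$$\frac{\|\mathcal X-\hat{\mathcal X}\|_F}{\sqrt N}\le\frac{\|\mathcal P_\Omega(\mathcal Y-\hat{\mathcal X})\|_F}{\sqrt{|\Omega|}}+\frac{\|\mathcal E\|_F}{\sqrt N}+5\xi\left(\frac{p\log(s/\xi)}{|\Omega|}\right)^{1/4}.\tag{5}$$

**Remark 1.** *The two conditions of Theorem 2 are not printed in Fan's statement, but the original proof uses both. Inequality (20) there requires $g(0)=0$. Appendix C.1 there discards $\log N$ by taking $N$ to be smaller than the size of the net, which is estimated by $(s/\xi)^p$ in the tensor case. The second condition is automatic when $s\ge2\xi$, since $N\le2^{\sum_j n_j}\le2^p$. Appendix C below shows that the statement is false if either condition is deleted. Theorem 1 needs neither.*

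Taking $k=2$ gives the bound for two-mode matrix factorization. The proof also applies unchanged to the one-sided model $W_Lg(\cdots g(W_1Z))$. In both cases each block has a fixed radius, as in Lemmas 2 and 3 of Fan (2022).

## 3 WHY IS NO COVERING NEEDED?

The fitted parameter $\hat\Theta$ depends on $\Omega$, so a tail bound for a fixed parameter does not apply to it. A covering proof selects finitely many representatives in advance and shows that all of them are good. However, one good parameter near $\hat\Theta$ is enough, and it need not be selected in advance.

We find it in the set $(1-t)\hat\Theta+tK$. By convexity this set lies in $K$. It occupies exactly the fraction $t^p$ of $K$, even when $\hat\Theta$ is on the boundary. Thus it contains a good parameter as soon as the bad ones occupy a smaller fraction, which Markov's inequality ensures.

This volume identity replaces the covering estimate for balls, the separate mesh size for each block, the count of the product net, and the union bound. What remains is a lower tail bound for one vector and a continuity estimate for $F$. Each takes a few lines. The complete proof is in Appendices A and B.

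## 4 CONCLUSION

The error bound for multi-mode deep tensor factorization follows from the volume of a shrunken copy of the parameter set. The architecture enters through one fact: each block occurs once in a formula built from products and Lipschitz maps. The argument therefore applies to other factorizations with this property.

## A PROOF OF THEOREMS

We use two lemmas, proved in Appendix B.

**Lemma 1.** *For fixed $a\in[0,1]^N$ and $u>0$, we have $\mathbb P\big(\|a\|_N>\|a\|_\Omega+u\big)\le e^{-Mu^2}$.*

**Lemma 2.** *We have $\|F\|_F\le s$ on $K$. If $\hat\Theta\in K$, $0<t\le1$, and $\Theta\in(1-t)\hat\Theta+tK$, then $\|F(\Theta)-F(\hat\Theta)\|_F\le2pts$.*

### A.1 Proof for Theorem 1

Put $t=\kappa^{-2}$, and define $u>0$ by $e^{-Mu^2}=\delta t^p$. Thus $Mu^2=2p\log\kappa+\log(1/\delta)$. Consider the truncated residuals
$$a_i(\Theta)=\min\Big\{1,\frac{|\mathcal Y_i-F(\Theta)_i|}{2\xi}\Big\},$$
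which are continuous in $\Theta$. Call $\Theta\in K$ *bad* if $\|a(\Theta)\|_N>\|a(\Theta)\|_\Omega+u$.

Integrating Lemma 1 over $K$ shows that the expected fraction of the volume of $K$ that is bad is at most $\delta t^p$. By Markov's inequality, this fraction is less than $t^p$ with probability at least $1-\delta$. Fix such an $\Omega$.

Let $\hat{\mathcal X}=F(\hat\Theta)$ be admissible, with $\hat\Theta\in K$. The set $(1-t)\hat\Theta+tK\subseteq K$ has volume fraction $t^p$, so it contains a point $\Theta$ that is not bad. Put $D=\|a(\Theta)-a(\hat\Theta)\|_F$. The triangle inequality gives
$$\|a(\hat\Theta)\|_N\le\|a(\hat\Theta)\|_\Omega+u+2D/\sqrt M.\tag{6}$$

Truncation does not increase distances, so the two parts of Lemma 2 give $D\le\kappa$ and $D\le pt\kappa=p/\kappa$. Hence $D^2\le x:=\min(\kappa^2,p)$. Since $x\ge1$ and $\delta\le1/e$,
$$D^2\le x\le1+x\log x\le1+2p\log\kappa\le Mu^2.$$
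The last two terms of (6) therefore sum to at most $3u$. By admissibility, the truncation has no effect at $\hat\Theta$. Multiplying (6) by $2\xi$ proves the theorem. ∎

### A.2 Proof for Theorem 2

The claim is vacuous for $N\le2$. Otherwise apply Theorem 1 with $\delta=1/N$, noting that $\kappa=s/\xi$ and $\log N\le p\log\kappa$. The gap $\|\mathcal Y-\hat{\mathcal X}\|_N-\|\mathcal Y-\hat{\mathcal X}\|_\Omega$ is at most $6\xi(3p\log\kappa/M)^{1/2}$. It is also at most $2\xi$. Hence it is at most the geometric mean of these bounds,
$$432^{1/4}\,\xi\,(p\log\kappa/M)^{1/4}\le5\xi\,(p\log\kappa/M)^{1/4}.$$
Now (5) follows from $\|\mathcal X-\hat{\mathcal X}\|_N\le\|\mathcal Y-\hat{\mathcal X}\|_N+\|\mathcal E\|_N$. ∎

## B PROOF FOR LEMMAS

### B.1 Proof for Lemma 1

For nonnegative $x_1,\dots,x_N$ with mean $\bar x$, Maclaurin's inequality states that $\mathbb E\prod_{i\in\Omega}x_i\le\bar x^M$. We recall the classical proof. As a function of two coordinates, the left side is $A+B(x_i+x_j)+Cx_ix_j$ with $C\ge0$. It therefore does not decrease when a pair $x_i<\bar x<x_j$ is replaced by $\bar x$ and $x_i+x_j-\bar x$. At most $N$ such steps make all coordinates equal.

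Let $r=\|a\|_N$ and $v=r-u$. We may assume $v>0$. Put $z=v/r\in(0,1)$ and $x_i=z^{a_i^2}$. By convexity $x_i\le1-(1-z)a_i^2$, so $\bar x\le1-ur\le e^{-ur}$. Also $1/z=1+u/v\le e^{u/v}$. Markov's inequality now gives
$$\mathbb P(\|a\|_\Omega<v)=\mathbb P\Big(\prod_{i\in\Omega}x_i>z^{Mv^2}\Big)\le z^{-Mv^2}\bar x^M\le e^{Muv-Mur}=e^{-Mu^2}.\qquad∎$$

### B.2 Proof for Lemma 2

We use $\|AB\|_F\le\|A\|_F\|B\|_F$, which covers mode products by unfolding, and $\|g(A)-g(A')\|_F\le\eta\|A-A'\|_F$.

Assign a *size* to each subexpression of (1). The size of a block is its radius, and the size of a product is the product of the sizes. The size of $g(A)$ is $\eta$ times that of $A$, plus $\|g(\mathbf 0)\|_F$, where $\mathbf 0$ has the shape of $A$. By (3), $F$ has size $s$. By induction, the norm of every subexpression is at most its size throughout $K$. This proves the first claim.

Now move one block, within its ball, by at most $2t$ times its radius. The block occurs only once in (1), so at most one factor of each product changes. The same induction shows that every subexpression moves by at most $2t$ times its size. In particular, $F$ moves by at most $2ts$. We pass from $\hat\Theta$ to $\Theta$ by one such move per block, and there are at most $p$ blocks. ∎

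## C MORE ABOUT THE TWO CONDITIONS

These examples justify Remark 1 and are not needed for the proofs. Both use noiseless rank-one data and a global minimizer of (2).

### C.1 The lower bound on the logarithm

Let $n_1$ be even and $N\ge16$. Let $\mathcal Y=\mathcal X$ equal $\xi$ where the first index is at most $n_1/2$, and zero elsewhere. Take $M=\lfloor\frac14\log_2N\rfloor$. Each successive draw is a zero with conditional probability at least $1/4$. Hence all observations vanish with probability at least $4^{-M}\ge N^{-1/2}>2/N$.

On this event, $\Theta=0$ minimizes (2) with Frobenius regularization, and $\hat{\mathcal X}=0$ is admissible for any radii. Its training error is zero, while $\|\mathcal X-\hat{\mathcal X}\|_N=\xi/\sqrt2$. Thus (5), with any constant $c$ in place of 5, forces
$$p\log(s/\xi)\ge\frac{\lfloor\frac14\log_2N\rfloor}{4c^4}.$$
Up to a constant factor, this is the condition $p\log(s/\xi)\ge\log N$ of Theorem 2.

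### C.2 The value of the activation at zero

Let $g$ be Lipschitz and 1-periodic, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\frac34]$. Let $r$ be even and $w=(1,4,\dots,4^{r-1})^\top$. For $b\in\{0,1\}^r$, put $z=2\sum_{i=1}^r(1-b_i)4^{-i}$. The fractional part of $4^{i-1}z$ lies in $(1-b_i)/2+[0,\frac16]$, so $g(wz)=b$.

Consider tensors of size $r^2\times r\times1$, with $L_j=d_j=1$ and an $r\times r\times2$ core whose slices are $I$ and $0$. The encoding above lets $U_1$ be any binary matrix and $U_2=I$. Taking $Z^{(3)}=0$ gives $U_3=(1,1)$. Hence $F(K)$ contains all binary tensors, for suitable radii depending only on $r$ and for any $\beta_0^{(3)}>0$. Set $\xi=1$, and choose $\beta_0^{(3)}$ so that the product (4) equals 2.

Let $\mathcal Y=\mathcal X$ be the all-ones tensor and $M=r^3/2$. For every $\Omega$, the admissible tensor $\hat{\mathcal X}=\mathcal P_\Omega(\mathcal Y)$ minimizes (2) with $R=0$. The left side of (5) is $1/\sqrt2$. Since $p=3r^2+3r+3$, the right side with $s$ taken from (4) is $O(r^{-1/4})$. Thus (4) cannot be used for general activations with $g(0)\ne0$. Theorem 1 covers them with the scale (3).
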